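\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\dd}{d_{\diamond}}
\newcommand{\td}{d_{\mathrm{Tr}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
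\newtheorem{lemma}[theorem]{Lemma}

\title{Incoherent Quantum Channel Certification with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To certify a quantum channel is to decide, from as few uses as possible, whether it equals a given target or lies at distance at least $\eps$ from it. Fawzi, Flammarion, Garivier and Oufkir showed that for non-adaptive incoherent strategies the completely depolarizing target costs $\tilde\Theta(\din^2\dout^{1.5}/\eps^2)$ uses. We give short proofs of both halves of this theorem. The upper bound follows from Bonami's fourth moment inequality. The lower bound follows from the same inequality and from Jensen's inequality, applied after translating a Gaussian prior by a vector that depends on the observations. The argument loses no logarithm and is valid for adaptive ancilla-assisted strategies. It assumes no result on testing states or distributions, and for $\din=1$ it reproves the adaptive lower bound for mixedness testing. We also give a short proof of their $\Theta(d/\eps^2)$ bound for unitary targets.
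\end{abstract}

\section{Introduction}

We study the following testing problem. A device implements an unknown channel $\cN$ from dimension $\din$ to dimension $\dout$, and it is supposed to implement a known channel $\cN_0$. A tester repeatedly prepares a state, applies the device once and measures. It keeps only classical information between uses, and it has to tell $\cN=\cN_0$ apart from the case where the two channels are $\eps$-far.

Fawzi, Flammarion, Garivier and Oufkir \cite{FFGO} treated two targets. For a unitary channel in dimension $d$ they found the complexity $\Theta(d/\eps^2)$ in the trace distance. For the completely depolarizing channel $\cD(\rho)=\tr(\rho)\dI/\dout$ they found the non-adaptive complexity $\tilde\Theta(\din^2\dout^{1.5}/\eps^2)$. The second result takes up most of their paper. Its upper bound rests on estimates for the $24$ terms of a fourth Haar moment. Its lower bound uses a sum over the permutations of eight elements, a conditioning step and moments of all orders. A separate argument, combined with a theorem of \cite{CHLL}, gives a weaker bound for adaptive strategies.

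\textbf{Contribution.}
We reprove all of these complexity bounds, in the same or a larger range of parameters (Table~\ref{tab}). Two observations shorten the depolarizing case.

The first concerns the upper bound. The output of a linear map on $\proj{\phi}$ is a vector of quadratic forms in $\phi$. Bonami's inequality, applied to each coordinate, compares its fourth moment with its second. This replaces the whole proof of the variance bound \cite[Thm.~4.3]{FFGO}, and it works for every target.

The second concerns the lower bound. It is enough to bound the likelihood ratio from below. This ratio is a Gaussian integral, so we can move the center of the Gaussian to the point suggested by the observations and apply Jensen's inequality (Lem.~\ref{lem:shift}). The resulting bound holds for each sequence of observations separately, and it involves only inner products of martingale differences. One second moment estimate under the null hypothesis controls them (Lem.~\ref{lem:corr}). Adaptivity therefore needs no extra work, and one proof replaces both \cite[Thm.~4.5]{FFGO} and \cite[Thm.~4.6]{FFGO}.

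For unitary targets, we perturb one of $d$ basis vectors instead of a Haar random plane. The lower bound then needs no integration. Apart from textbook facts, the only result that we quote without proof is the standard tail bound for the operator norm of a Gaussian Hermitian matrix.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
\textbf{Target and bound} & \textbf{In \cite{FFGO}} & \textbf{Proved here}\\
\hline\hline
Unitary, upper & $\cO(d/\eps^2)$ in $\td$, $\cO(d/\eps^4)$ in $\dd$ & $\cO(d/\eps^2)$ in both, Thm.~\ref{thm:unitary}\\
Unitary, adaptive lower & $\Omega(d/\eps^2)$ & the same, Thm.~\ref{thm:unitary}\\
\hline
$\cD$, upper & $\cO(\din^2\dout^{1.5}/\eps^2)$ & the same, Thm.~\ref{thm:upper}\\
$\cD$, non-adaptive lower & $\Omega\big(\din^2\dout^{1.5}/(\eps^2\log^2(\din\dout/\eps))\big)$ & $\Omega(\din^2\dout^{1.5}/\eps^2)$, Thm.~\ref{thm:lower}\\
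$\cD$, adaptive lower & $\Omega\big((\din^2\dout+\dout^{1.5})/\eps^2\big)$ & $\Omega(\din^2\dout^{1.5}/\eps^2)$, Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Number of channel uses. The testers are non-adaptive and use no ancilla. The lower bounds allow an ancilla of any dimension.}
\label{tab}
\end{table}

\textbf{Related work.}
Several ingredients come from \cite{FFGO} and are reproved here. These are Alg.~\ref{alg:unitary}, the device of mixing a unitary perturbation with the identity, and the lower bound on the expected output distance for a random input. Our hard instance for $\cD$ is theirs up to minor changes, and they already use hypercontractivity in their non-adaptive lower bound. Rosenthal et al.\ \cite{RASDG} extend the upper bound to all targets at the price of logarithmic factors. Coherent strategies for $\cD$ are studied in \cite{GJD}. For unitary targets, inequality \eqref{eq:fid} and the resulting $\cO(d/\eps^2)$ bound in the diamond distance appear in \cite{CWZ}. Phase rotations of a single random vector are the hard instance in \cite{JO}, and averaging over a marked basis vector is familiar from \cite{BBBV}.

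The case $\din=1$ is mixedness testing. Measuring in a random basis and counting collisions is the approach of Bubeck, Chen and Li \cite{BCL}, and averages of such counts over several bases are analyzed in \cite{ALL,LW}. The tight adaptive lower bound for states is due to Chen, Huang, Li and Liu \cite{CHLL}, who analyze a recursion for the likelihood ratio. We owe to them the choice of a Gaussian prior and the matrix martingale formed by the observed measurement operators. Acharya et al.\ \cite{ADLY} recover that bound from a general framework for restricted measurements. Lee and Wadhwa \cite{LW} use the same prior as ours for purity estimation, through a simulation by noisy linear queries. One-sided bounds on likelihood ratios are used in \cite{CCHL}. A translation followed by Jensen's inequality is the classical way to bound the Gaussian measure of a shifted symmetric set from below. We have not seen it applied to this problem.

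The report \cite[Sec.~10.30.61]{LAIF} announces an adaptive lower bound for certifying $\cD$, obtained by extending the adaptive bound for states with weights that depend on the input. We know that work only from part of its summary, so we cannot compare the proofs in detail, and we claim no priority for the adaptive statement. What we offer is a direct proof, which contains the case of states.

\section{Preliminaries}

From now on $m=\din$ and $d=\dout$. We write $\|\cdot\|_p$ for Schatten and $\ell_p$ norms, and logarithms are natural. The trace and diamond distances are
\[
\td(\cN,\cN_0)=\max_\rho\|(\cN-\cN_0)(\rho)\|_1,\qquad
\dd(\cN,\cN_0)=\max_\rho\|(\id\otimes(\cN-\cN_0))(\rho)\|_1 .
\]
Both maxima run over states and are attained at pure states. The Choi matrix of a linear map $\cM$ is $C_\cM=\sum_{k,l}\ket{k}\bra{l}\otimes\cM(\ket{k}\bra{l})$. A unit vector on the ancilla and the input can be written $\ket\psi=\sum_kA\ket{k}\otimes\ket{k}$ with $\|A\|_2=1$, and then
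\begin{equation}\label{eq:choi}
(\id\otimes\cM)(\proj\psi)=(A\otimes\dI)\,C_\cM\,(A^\dagger\otimes\dI).
\end{equation}

An \emph{incoherent strategy} draws a random seed $x_0$. At each step $t=1,\dots,N$ it prepares a state, applies $\id\otimes\cN$, and measures with a finite POVM to obtain an observation $x_t$. It is \emph{adaptive} if the state and the POVM may depend on $x_{<t}=(x_0,\dots,x_{t-1})$, and \emph{non-adaptive} if they depend only on $x_0$ and $t$. It is \emph{ancilla-free} if the ancilla has dimension $1$, and \emph{ancilla-assisted} if that dimension is unrestricted. In the latter case we may purify the inputs, so we take them to be pure. From $(x_0,\dots,x_N)$, a tester must decide between
\[
H_0:\ \cN=\cN_0\qquad\text{and}\qquad H_1:\ \mathrm{dist}(\cN,\cN_0)\ge\eps
\]
with error probability at most $1/3$ under each hypothesis. As $\td\le\dd$, it suffices to prove upper bounds for $\dd$ and lower bounds for $\td$. Let $P$ and $P'$ be the laws of the observations of a correct tester under $H_0$ and under a channel in $H_1$. Data processing gives
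\begin{equation}\label{eq:kl}
\KL(P\|P')\ge\tfrac13\log2 .
\end{equation}

We need two facts about a Haar random unit vector $\phi\in\dC^n$. The first is the usual second moment formula: for every matrix $X$,
\begin{equation}\label{eq:haar}
\E\,|\bra\phi X\ket\phi|^2=\frac{\|X\|_2^2+|\tr X|^2}{n(n+1)} .
\end{equation}
The second is a form of Bonami's inequality. Its few lines of proof are recalled in App.~\ref{app:tech}.

\begin{lemma}\label{lem:bonami}
Let $f$ and $g$ be vectors or matrices whose entries are homogeneous polynomials in $(\mathrm{Re}\,\phi,\mathrm{Im}\,\phi)$, of degrees $k$ and $l$ respectively. Then
\[
\E\big[\|f\|_2^2\,\|g\|_2^2\big]\le3^{k+l}\;\E\|f\|_2^2\;\E\|g\|_2^2 .
\]
\end{lemma}

\section{Testing identity to a unitary channel}

Here $m=d$ and $\cN_0(\rho)=U\rho U^\dagger$. The tester can undo $U$ before measuring, and this preserves both distances. We therefore take $\cN_0=\id$. Alg.~\ref{alg:unitary} checks that random states come back unchanged.

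\begin{algorithm}[ht]
\caption{Tester for the identity channel, from \cite{FFGO}}\label{alg:unitary}
\begin{algorithmic}
\FOR{$t=1,\dots,\lceil9(d+1)/\eps^2\rceil$}
\STATE Draw a Haar vector $\phi$ and measure $\cN(\proj\phi)$ with $\{\proj\phi,\dI-\proj\phi\}$.
\ENDFOR
\STATE Answer $H_0$ if the first outcome occurred every time, and $H_1$ otherwise.
\end{algorithmic}
\end{algorithm}

Its analysis, in App.~\ref{app:unitary-upper}, compares Stinespring isometries of $\cN$ and $\id$. For the lower bound, in App.~\ref{app:unitary-lower}, the alternative changes the phase of one basis vector with probability $1/2$. An input reveals this only in proportion to its weight on that vector, and the $d$ weights add up to $1$.

\begin{theorem}\label{thm:unitary}
Let $d\ge2$ and $0<\eps\le1$. In either distance, identity to a unitary channel can be tested by a non-adaptive ancilla-free strategy with $\lceil9(d+1)/\eps^2\rceil$ uses. Every incoherent tester, even an adaptive and ancilla-assisted one, needs $N\ge d/(18\eps^2)$ uses.
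\end{theorem}

\section{Testing identity to the depolarizing channel}

Our tester chooses an input and a measurement basis at random. It then estimates the squared Euclidean distance between the actual outcome distribution and the intended one. We state it for a general target $\cN_0$. When $\cN_0=\cD$, the vector $q$ below is uniform.

\begin{algorithm}[ht]
\caption{Tester for the depolarizing channel, or any other target $\cN_0$}\label{alg:dep}
\begin{algorithmic}
\STATE Set $\delta=\eps^2/(m(m+1)d(d+1))$, $n=\lceil2/(\delta\sqrt d)\rceil$ and $r=4\cdot3^{10}$.
\FOR{each of $r$ independent rounds}
\STATE Draw a Haar vector $\phi\in\dC^m$ and an independent Haar orthonormal basis $(u_i)$ of $\dC^d$.
\STATE Measure two batches of $n$ copies of $\cN(\proj\phi)$ in this basis. Let $\hat p,\hat p'$ be the empirical distributions.
\STATE Compute $T=\ip{\hat p-q}{\hat p'-q}$, where $q_i=\bra{u_i}\cN_0(\proj\phi)\ket{u_i}$.
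\ENDFOR
\STATE Answer $H_0$ if the average of the $r$ values of $T$ is below $\delta/2$, and $H_1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le2$. For every target $\cN_0$ and either distance, Alg.~\ref{alg:dep} is a non-adaptive ancilla-free tester with $\cO(\din^2\dout^{1.5}/\eps^2)$ uses.
\end{theorem}

The mean of $T$ is $0$ under $H_0$ and at least $\delta$ under $H_1$. Lem.~\ref{lem:bonami} bounds its second moment, and Chebyshev's inequality finishes the proof. The details are in App.~\ref{app:upper}. For $\cD$, no incoherent strategy does better.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\din\ge1$, $\dout\ge2$ and $0<\eps\le1/32$. In either distance, every incoherent tester for identity to $\cD$, even an adaptive and ancilla-assisted one, needs
\[
N\ge c\,\frac{\din^2\dout^{1.5}}{\eps^2}.
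\]
\end{theorem}

\textbf{Sketch of the proof.}
The alternative perturbs the output by a traceless matrix $\theta$ in a random input direction. The likelihood ratio then has the form $\prod_t(1+\ip{a_t}{\theta})$, where the $a_t$ are martingale differences under $H_0$. We integrate it against a Gaussian of variance $v\asymp\eps^2/d$, and we want the result $L$ to be rarely much smaller than $1$.

Jensen's inequality alone gives roughly $\log L\ge-\frac v2\sum_t\|a_t\|_2^2$. This only leads to $N=\Omega(m^2d/\eps^2)$. Translating the Gaussian by $v\sum_ta_t$ beforehand gains $\frac v2\|\sum_ta_t\|_2^2$. The diagonal terms cancel, and what remains is $v\sum_{s<t}\ip{a_s}{a_t}$ plus error terms. This is a martingale with standard deviation $\cO(N\eps^2/(m^2d^{1.5}))$. The complete proof is in App.~\ref{app:lower}.

\section{Conclusion and open problems}

The incoherent complexities $\Theta(d/\eps^2)$ and $\Theta(\din^2\dout^{1.5}/\eps^2)$ both have short proofs, and these proofs do not distinguish adaptive from non-adaptive strategies. Since Thm.~\ref{thm:upper} applies to all targets, $\cD$ is a hardest target up to a constant factor when $\eps\le1/32$. The question in \cite{FFGO} about the complexity of an individual target is not addressed here. It would be interesting to know whether Lem.~\ref{lem:shift}, with a covariance adapted to the target, can answer it.

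\appendix

\section{Deferred analysis of Alg.~\ref{alg:unitary}}\label{app:unitary-upper}

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:unitary}]
Let $(A_k)$ be Kraus operators of $\cN$, and let $F=\sum_k|\tr A_k|^2/d^2$. Choose a unit vector $e$ with $\tr A_k=d\sqrt F\,e_k$ for all $k$. The isometries $V=\sum_kA_k\otimes\ket k$ and $V_0=\dI\otimes\ket e$ dilate $\cN$ and $\id$, and $\tr(V_0^\dagger V)=d\sqrt F$. In particular $F\le1$. Unit vectors satisfy $\|\proj\psi-\proj{\psi'}\|_1\le2\|\psi-\psi'\|_2$, and the partial trace contracts the trace norm. Hence
\begin{equation}\label{eq:fid}
\dd(\cN,\id)^2\le4\|V-V_0\|_\infty^2\le4\|V-V_0\|_2^2=8d(1-\sqrt F)\le8d(1-F).
\end{equation}
By \eqref{eq:haar}, each step gives the first outcome with probability
\[
\sum_k\E|\bra\phi A_k\ket\phi|^2=\frac{d+d^2F}{d(d+1)}=1-\frac{d(1-F)}{d+1}.
\]
This is $1$ under $H_0$ and at most $1-\eps^2/(8(d+1))$ under $H_1$. The error probability is thus at most $e^{-9/8}<1/3$.
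\end{proof}

\section{Lower bound for testing identity to a unitary channel}\label{app:unitary-lower}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:unitary}]
Choose $\zeta\in\dC$ with $|\zeta|=1$ and $|\zeta-1|=2\eps$. For $1\le j\le d$ let
\[
U_j=\dI+(\zeta-1)\proj j,\qquad\cN_j(\rho)=\tfrac12\big(\rho+U_j\rho U_j^\dagger\big).
\]
For $k\ne j$, the map $\cN_j-\id$ sends the pure state $(\ket j+\ket k)/\sqrt2$ to $\frac14(\zeta-1)\ket j\bra k+\frac14(\bar\zeta-1)\ket k\bra j$. This matrix has trace norm $\eps$, so $\td(\cN_j,\id)\ge\eps$.

Consider one step, with input $\psi$ and POVM $(M_x)$. Put $\psi_j=(\dI\otimes U_j)\psi$, $p(x)=\|M_x^{1/2}\psi\|_2^2$ and $q_j(x)=\|M_x^{1/2}\psi_j\|_2^2$. The observation has law $p$ under $\id$ and $(p+q_j)/2$ under $\cN_j$. Bounding $\KL$ by the $\chi^2$ divergence, and using the reverse triangle inequality in the last step,
\[
\KL\Big(p\,\Big\|\,\frac{p+q_j}2\Big)\le\sum_x\frac{(p(x)-q_j(x))^2}{2(p(x)+q_j(x))}\le\sum_x\Big(\sqrt{p(x)}-\sqrt{q_j(x)}\Big)^2\le\|\psi-\psi_j\|_2^2 .
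\]
The right side equals $4\eps^2\|(\dI\otimes\proj j)\psi\|_2^2$, and its sum over $j$ is $4\eps^2$. Let $P$ and $P_j$ be the laws of all the observations under $\id$ and $\cN_j$. The chain rule for $\KL(P\|P_j)$ averages the one-step divergences under $P$, which does not depend on $j$. With \eqref{eq:kl} we get
\[
\tfrac d3\log2\le\sum_j\KL(P\|P_j)\le4\eps^2N ,
\]
so $N\ge d/(18\eps^2)$.
\end{proof}

\section{Deferred analysis of Alg.~\ref{alg:dep}}\label{app:upper}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Consider one round. Let $\cM=\cN-\cN_0$, let $p_i=\bra{u_i}\cN(\proj\phi)\ket{u_i}$, and put
\[
X=\|\cM(\proj\phi)\|_2^2,\qquad Y=\|p-q\|_2^2 .
\]
The two batches are independent given $(\phi,u)$, so $\E T=\E Y$. Since $\cM(\proj\phi)$ is traceless, \eqref{eq:haar} gives $\E[Y\mid\phi]=X/(d+1)$.

\textbf{Mean.} Under $H_0$ we have $\E T=0$. In general, \eqref{eq:choi} and H\"older's inequality give
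\[
\dd(\cN,\cN_0)\le\max_{\|A\|_2=1}\|A\otimes\dI\|_4^2\,\|C_\cM\|_2\le\sqrt d\,\|C_\cM\|_2 .
\]
The $(i,j)$ entry of $\cM(\proj\phi)$ is $\bra{\bar\phi}C^{ij}\ket{\bar\phi}$, where $C^{ij}=(\dI\otimes\bra i)C_\cM(\dI\otimes\ket j)$. Summing \eqref{eq:haar} over $i,j$ gives $\E X\ge\|C_\cM\|_2^2/(m(m+1))$. Thus $\E T\ge\delta$ under $H_1$.

\textbf{Second moment.} We apply Lem.~\ref{lem:bonami} with $k=l=2$, first in the variable $u_i$ and then in $\phi$:
\[
\E Y^2\le d\sum_i\E(p_i-q_i)^4\le\frac{3^4\,\E X^2}{(d+1)^2}\le\frac{3^8(\E X)^2}{(d+1)^2}=3^8(\E T)^2 .
\]
Given $(\phi,u)$, the covariance matrix $\Sigma$ of $\hat p$ satisfies $0\preceq\Sigma\preceq\mathrm{diag}(p)/n$. By independence of the batches,
\[
\E[T^2\mid\phi,u]=\big\|(p-q)(p-q)^\top+\Sigma\big\|_2^2\le2Y^2+2\|p\|_2^2/n^2 .
\]
Also $\E\|p\|_2^2\le2/d$ by \eqref{eq:haar}. Hence $\E T^2\le2\cdot3^8(\E T)^2+\delta^2\le3^9\max(\E T,\delta)^2$.

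Under either hypothesis, a wrong answer requires the average of the $r$ rounds to differ from $\E T$ by at least $\frac12\max(\E T,\delta)$. By Chebyshev's inequality this has probability at most $4\cdot3^9/r=1/3$. The number of uses is $2rn=\cO(m^2d^{1.5}/\eps^2)$.
\end{proof}

\section{Lower bound for testing identity to the depolarizing channel}\label{app:lower}

This section proves Thm.~\ref{thm:lower}. Fix a correct tester with $N$ steps.

\subsection{Construction}

Let $\cH$ be the real space of traceless Hermitian $d\times d$ matrices, with $\ip ab=\tr(ab)$. Let
\[
\cG=\{\theta\in\cH:\ \|\theta\|_\infty\le1,\ \|\theta\|_1\ge\eps d\}.
\]
For a unit vector $w\in\dC^m$ and $\theta\in\cG$, define $\cN_{w,\theta}(\rho)=\cD(\rho)+\bra{\bar w}\rho\ket{\bar w}\,\theta/d$. This map preserves the trace, and its Choi matrix $(\dI+\proj w\otimes\theta)/d$ is positive semi-definite. So it is a channel, and the input $\bar w$ shows that $\td(\cN_{w,\theta},\cD)\ge\eps$.

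Let $P$ and $P_{w,\theta}$ be the laws of the observations under $\cD$ and $\cN_{w,\theta}$. In this section, $\PP$ and $\E$ refer to \emph{observations drawn from $P$ and an independent Haar vector $w$}. We write $\E_w$ for the average over $w$ alone.

Fix $x_{<t}$. Let $A$ describe the input of step $t$ as in \eqref{eq:choi}, and let $(M_x)$ be the POVM. The outcome $x$ has probability $\tr(B_xC_\cN)$, where $B_x=(A^\dagger\otimes\dI)M_x(A\otimes\dI)\succeq0$. We discard the outcomes with $B_x=0$. Note that $\sum_xB_x=\tau_t\otimes\dI$, where $\tau_t=A^\dagger A$ is a state. Define
\[
\sigma_t=\frac{B_{x_t}}{\tr B_{x_t}},\qquad S_t=(\bra w\otimes\dI)\,\sigma_t\,(\ket w\otimes\dI)\succeq0,\qquad a_t=S_t-\frac{\tr S_t}d\,\dI\in\cH .
\]
Since $C_\cD=\dI/d$, the outcome $x$ has probability $\tr(B_x)/d$ under $P$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\mathrm dP_{w,\theta}}{\mathrm dP}=\prod_{t=1}^N\big(1+\ip{a_t}\theta\big),\qquad
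\E[S_t\mid w,x_{<t}]=\bra w\tau_t\ket w\,\frac\dI d .
\end{equation}
In particular $\E[a_t\mid w,x_{<t}]=0$, so the $a_t$ are martingale differences. Moreover $\tr S_t=\bra w\tr_2(\sigma_t)\ket w$, and the partial trace $\tr_2(\sigma_t)$ is a state. Using \eqref{eq:haar} for the last bound,
\begin{equation}\label{eq:size}
\|a_t\|_2\le\tr S_t\le1,\qquad|\ip{a_t}\theta|\le\|\theta\|_\infty\tr S_t\quad(\theta\in\cH),\qquad\E_w\tr S_t=\frac1m,\qquad\E_w(\tr S_t)^2\le\frac2{m^2}.
\end{equation}

\subsection{Correlation with the past}

\begin{lemma}\label{lem:corr}
Let $J\subseteq\{1,\dots,t-1\}$ be a fixed set and $b=\sum_{s\in J}a_s$. Then $\E\ip{a_t}b^2\le3^8|J|/(m^4d)$.
\end{lemma}

\begin{proof}
Fix the observations and put $R=\sigma_t^{1/2}(\ket w\otimes\dI)$, so that $S_t=R^\dagger R$ and $\ip{a_t}b=\tr(R^\dagger Rb)$. The entries of $R$, $b$ and $Rb$ are homogeneous polynomials in $(\mathrm{Re}\,w,\mathrm{Im}\,w)$ of degrees $1$, $2$ and $3$. By Cauchy--Schwarz and Lem.~\ref{lem:bonami},
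\[
\E_w\ip{a_t}b^2\le\E_w\big[\|R\|_2^2\|Rb\|_2^2\big]\le\frac{3^4}m\,\E_w\tr(S_tb^2).
\]
Now average over $x_t$, on which $b$ does not depend. By \eqref{eq:ratio} and Lem.~\ref{lem:bonami} again,
\[
\E\big[\ip{a_t}b^2\,\big|\,x_{<t}\big]\le\frac{3^4}{md}\,\E_w\big[\|\tau_t^{1/2}w\|_2^2\,\|b\|_2^2\big]\le\frac{3^7}{m^2d}\,\E_w\|b\|_2^2 .
\]
Finally, martingale differences are orthogonal, so $\E\|b\|_2^2=\sum_{s\in J}\E\|a_s\|_2^2\le2|J|/m^2$.
\end{proof}

\subsection{Translating the prior}

Let $v=25\eps^2/d$, and let $\gamma$ be the centered Gaussian measure on $\cH$ with variance $v$ in every direction. Define
\[
L=\int_\cG\prod_{t=1}^N\big(1+\ip{a_t}\theta\big)\,\mathrm d\gamma(\theta)\ \ge0,
\]
\[
\mu=v\sum_ta_t,\qquad Q=v\sum_t\|a_t\|_2^2,\qquad W=v\sum_{s<t}\ip{a_s}{a_t},\qquad Z=\sum_t\ip{a_t}\mu^2 .
\]
In the next lemma, $w$ and the observations are fixed and arbitrary.

\begin{lemma}\label{lem:shift}
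If $d\ge64$ and $\|\mu\|_2\le\eps/4$, then $\log L\ge W-5Z-(2+Q)/d$.
\end{lemma}

\begin{proof}
The set $K=\{\xi\in\cH:\|\xi\|_\infty\le\frac12,\ \|\xi\|_1\ge\frac54\eps d\}$ satisfies $K=-K$ and $\mu+K\subseteq\cG$. By Lem.~\ref{lem:gue}, $\gamma(K)\ge1-1/d$. Put $z_t=\ip{a_t}\mu$ and $y_t=\ip{a_t}\xi$. By \eqref{eq:size}, $|z_t|\le\frac18$, and $|y_t|\le\frac12$ for $\xi\in K$. The substitution $\theta=\mu+\xi$ gives
\[
L\ge\int_K\exp\Big(-\frac{\|\mu\|_2^2}{2v}-\frac{\ip\mu\xi}v\Big)\prod_t(1+z_t+y_t)\,\mathrm d\gamma(\xi).
\]
Let $\E_K$ be the average over $\xi\sim\gamma$ conditioned on $K$. By symmetry $\E_K\xi=0$, so Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\log L\ge\log\gamma(K)-\frac{\|\mu\|_2^2}{2v}+\sum_t\E_K\log(1+z_t+y_t).
\end{equation}
Pair $\xi$ with $-\xi$ and set $h=2z_t+z_t^2-y_t^2\ge-\frac12$. We have $\log(1+h)\ge h-h^2$ and $h^2\le10z_t^2+2y_t^4$, so
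\[
\E_K\log(1+z_t+y_t)=\tfrac12\E_K\log(1+h)\ge z_t-5z_t^2-\E_K\big[\tfrac12y_t^2+y_t^4\big].
\]
Under $\gamma$, the variable $y_t$ is a centered Gaussian of variance $v\|a_t\|_2^2\le v\le1/(40d)$. Hence
\[
\E_K\big[\tfrac12y_t^2+y_t^4\big]\le\frac{\frac12+3v}{\gamma(K)}\,v\|a_t\|_2^2\le\Big(\frac12+\frac1d\Big)v\|a_t\|_2^2 .
\]
Insert these bounds in \eqref{eq:jensen}, together with $\sum_tz_t=\|\mu\|_2^2/v=Q+2W$ and $\log\gamma(K)\ge-2/d$:
\[
\log L\ge-\frac2d+\frac{Q+2W}2-5Z-\Big(\frac12+\frac1d\Big)Q=W-5Z-\frac{2+Q}d.\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

\begin{proof}
Suppose first that $d\ge64$. We must bound
\[
\alpha=\frac{Nv}{m^2\sqrt d}=\frac{25N\eps^2}{m^2d^{1.5}}
\]
from below by a universal constant. By \eqref{eq:size}, $\E Q\le2\alpha\sqrt d$. By orthogonality, $\E\|\mu\|_2^2=v\,\E Q\le50\alpha\eps^2/\sqrt d$. Markov's inequality then gives $\PP(\|\mu\|_2>\eps/4)\le100\alpha$.

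Put $b_t=\sum_{s<t}a_s$. The terms $\ip{a_t}{b_t}$ are martingale differences, so Lem.~\ref{lem:corr} gives
\[
\E W^2=v^2\sum_t\E\ip{a_t}{b_t}^2\le3^8\alpha^2 .
\]
Next, $\ip{a_t}\mu/v=\ip{a_t}{b_t}+\sum_{s>t}\ip{a_s}{a_t}+\|a_t\|_2^2$. For fixed $t$, the terms with $s>t$ are martingale differences in $s$. Lem.~\ref{lem:corr} applies to each of them with $J=\{t\}$. As $\|a_t\|_2\le1$,
\[
\E Z\le3v^2\sum_t\Big(\E\ip{a_t}{b_t}^2+\sum_{s>t}\E\ip{a_s}{a_t}^2+\E\|a_t\|_2^4\Big)\le3^9\alpha^2+3v\,\E Q\le3^9\alpha^2+\alpha .
\]

Let $\mathcal E$ be the event that the tester answers $H_0$. Then $\PP(\mathcal E)\ge\frac23$, while \eqref{eq:ratio} gives
\[
\E[\mathbf 1_{\mathcal E}L]=\E_w\int_\cG P_{w,\theta}(\mathcal E)\,\mathrm d\gamma(\theta)\le\frac13 .
\]
Since $1-L\le\min(1,-\log L)$, Lem.~\ref{lem:shift} implies
\[
\frac13\le\E[\mathbf 1_{\mathcal E}(1-L)]\le\PP\Big(\|\mu\|_2>\frac\eps4\Big)+\E|W|+5\,\E Z+\frac{2+\E Q}d\le200\alpha+10^5\alpha^2+\frac1{32}.
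\]
This forces $\alpha\ge10^{-4}$.

For $2\le d<64$ it is enough to show that $N=\Omega(m^2/\eps^2)$. Take a diagonal $\theta$ with $\lfloor d/2\rfloor$ entries $2\eps$, equally many entries $-2\eps$, and one zero if $d$ is odd. Then $\theta\in\cG$. We use \eqref{eq:kl}, the inequality $\log(1+h)\ge h-h^2$ for $h\ge-\frac12$, the identity $\E a_t=0$, and \eqref{eq:size}:
\[
\frac{\log2}3\le\E_w\KL(P\|P_{w,\theta})=-\sum_t\E\log\big(1+\ip{a_t}\theta\big)\le\sum_t\E\ip{a_t}\theta^2\le\frac{8N\eps^2}{m^2}.\qedhere
\]
\end{proof}

\section{Technical lemmas}\label{app:tech}

\subsection{Bonami's inequality on the sphere}

\begin{proof}[Proof of Lem.~\ref{lem:bonami}]
Bonami's lemma \cite[Sec.~9.1]{OD} states that a real polynomial $h$ of degree at most $k$ in independent uniform signs satisfies
\begin{equation}\label{eq:bonami}
\E h^4\le9^k(\E h^2)^2 .
\end{equation}
To see this, write $h=h_0+sh_1$, where $s$ is the last sign, $h_0$ and $h_1$ do not involve $s$, and $\deg h_1\le k-1$. Induction on the number of signs and Cauchy--Schwarz give
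\[
\E h^4=\E h_0^4+6\,\E[h_0^2h_1^2]+\E h_1^4\le9^k(\E h_0^2+\E h_1^2)^2 .
\]
The moments of normalized sums of signs converge to Gaussian moments, so \eqref{eq:bonami} also holds for independent standard Gaussians.

A standard Gaussian vector in $\mathbb R^{2n}=\dC^n$ has the form $\varrho\phi$, with the length $\varrho$ independent of the Haar vector $\phi$. For $h$ homogeneous of degree $k$ we obtain $\E\varrho^{4k}\,\E h(\phi)^4\le9^k(\E\varrho^{2k})^2(\E h(\phi)^2)^2$. As $(\E\varrho^{2k})^2\le\E\varrho^{4k}$, inequality \eqref{eq:bonami} holds for $h(\phi)$. By Cauchy--Schwarz, any real coordinates $f_i$ of $f$ and $g_j$ of $g$ then satisfy $\E[f_i^2g_j^2]\le3^{k+l}\,\E f_i^2\,\E g_j^2$. Sum over $i$ and $j$.
\end{proof}

\subsection{Norms of a Gaussian matrix}

Let $G$ be the centered Gaussian vector in $\cH$ with variance $1/d$ in every direction, that is, a normalized traceless GUE matrix. We quote the standard estimate \cite[Prop.~6.24]{AS}
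\begin{equation}\label{eq:gue}
\PP(\|G\|_\infty>3)\le2e^{-d/2}.
\end{equation}

\begin{lemma}\label{lem:gue}
Let $d\ge64$ and $\eps\le1/32$. With probability at least $1-1/d$, a matrix $\xi\sim\gamma$ satisfies $\|\xi\|_\infty\le\frac12$ and $\|\xi\|_1\ge\frac54\eps d$.
\end{lemma}

\begin{proof}
Write $\xi=5\eps G$. The variable $d\|G\|_2^2$ is $\chi^2$ with $d^2-1$ degrees of freedom, so $\|G\|_2^2$ has mean $d-1/d$ and variance at most $2$. Chebyshev's inequality gives $\PP(\|G\|_2^2<3d/4)\le2/(d/5)^2=50/d^2$. Together with \eqref{eq:gue}, outside an event of probability at most $50/d^2+2e^{-d/2}\le1/d$ we have $\|G\|_\infty\le3$ and $\|G\|_1\ge\|G\|_2^2/\|G\|_\infty\ge d/4$. Multiply both bounds by $5\eps$.
\end{proof}

\end{document}
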